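\documentclass[3p,preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemmaA}{Lemma A}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{How many lockdowns does a guaranteed ICU capacity require?\\
Sharp limits for bang-bang control in a class of large-population epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far bang-bang funnel control of an epidemic under an intensive care constraint can be improved. The setting is the SIRASD model with lagging population response studied by Berger, in the limit of a large population, with lockdowns that can suppress the disease and a sufficiently small initial outbreak. If symptomatic and asymptomatic cases are removed at the same rate, we find the least possible number of lockdowns and the whole trade-off curve between their number and the duration of the pandemic, over all binary inputs. A funnel controller with slowly moving thresholds comes arbitrarily close to this curve. Constant thresholds are strictly suboptimal for every positively weighted sum of the two objectives. Their cost grows exponentially with the time the population needs to comply, whereas the optimal cost decreases. If asymptomatic cases may be removed more slowly, we still obtain the sharp law for many lockdowns: the excess duration decays with the inverse square of their number, with an explicit constant.
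\end{abstract}

\end{frontmatter}

\section{Introduction}

A government that can only switch a lockdown on and off, and that must not exceed the capacity of its intensive care units (ICU), would like to switch rarely and to finish early. Berger~\cite{Berg} proposed for this task a version of the bang-bang funnel controller~\cite{LT}, which switches when the number of symptomatic cases crosses one of two constant thresholds. He bounded its dwell times from below, observed in simulations that few switches and a short pandemic are conflicting aims, and left the treatment of a total cost to future research. We ask what the best compromise is among \emph{all} binary inputs, and how far constant thresholds are from it.

Without a restriction on switching much is known. For SIR models with a continuum of control values, optimal policies hold the prevalence at capacity~\cite{MSW,Ang,AFG}. Binary inputs can imitate an intermediate value by switching fast~\cite{Bin,BP}, and Bisiacco and Pillonetto~\cite{BP} note that the ideal sliding mode minimizes the duration. With limited switching, Kasis et al.~\cite{Kas} compute policies numerically. Sontag~\cite{Son} finds the least SIR peak for a given number of complete lockdowns that act instantly; his formula already shows that this number must be of the order of the reciprocal capacity. Gros and Gros~\cite{GG} evaluate given stop-and-go cycles for an instantaneous response and a constant number of susceptibles. Closest to our method is Sheffield~\cite{Shef}, from whom we take the view of the logarithmic prevalence as a position with bounded acceleration. He shows that oscillations between two prescribed walls maximize activity in the linearized SEIR model, without counting switches. To our knowledge, the trade-off between the number of lockdowns and the duration has not been determined.

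Our results concern the limit $h\to0$, where $h$ is the suitably scaled ratio of capacity to population. We assume that a lockdown can suppress the disease and that the initial outbreak is small enough. The first two results also assume equal removal rates for the two infected classes, as in the example of~\cite{Berg}.
\begin{itemize}
\item The least number of lockdowns is $(\nu_*+o(1))/h$. With at most $\nu/h$ lockdowns, $\nu>\nu_*$, the least duration is $(\tau(\nu)+o(1))/h$. Both $\nu_*$ and $\tau$ are given by quadratures and scalar optimizations. They are approached by funnel controllers whose thresholds depend on the cumulative case count (Theorem~\ref{Thm:opt}).
\item Constant thresholds lose a factor $\exp((E(0)+o(1))/\gamma_1)$ as the compliance rate $\gamma_1$ tends to zero, with an explicit $E(0)>0$. The optimal cost, in contrast, strictly \emph{decreases} when the population responds more slowly (Theorem~\ref{Thm:const}).
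\item Even if asymptomatic cases are removed more slowly, the excess of the scaled duration over its infimum is asymptotic to $\Theta^3/\nu^2$ as $\nu\to\infty$, with an explicit $\Theta$ (Theorem~\ref{Thm:many}).
\end{itemize}
The main tool for the lower bounds is Lemma~\ref{lem:valley}. It compares an arbitrary trajectory, from one lockdown to the next, with a periodic orbit that touches the capacity.

\section{Epidemiological model and system class}

\subsection{Dynamics of the pandemic}

The model of~\cite{Berg}, which goes back to~\cite{Mor}, divides a population of size $N$ into susceptible, asymptomatic, symptomatic, recovered and deceased individuals. With $a:=\alpha_S/(1-\rho)$ and the incidence $F:=\psi(\beta_AI_A+\beta_SI_S)S/(N-D)$ it reads
\begin{equation}\label{eq:model}
\dot S=-F,\quad \dot I_A=(1-p)F-\alpha_AI_A,\quad \dot I_S=pF-aI_S,\quad
\dot R=\alpha_AI_A+\alpha_SI_S,\quad \dot D=\rho aI_S .
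\end{equation}

\subsection{Population response}

The contact level $\psi$ follows the input $u(t)\in\{0,1\}$ with a lag:
\begin{equation}\label{eq:psi}
\dot\psi=\gamma_0(1-\psi)(1-u)+\gamma_1(K_\psi\bar\psi-\psi)u,\qquad
K_\psi=1-\gamma_K\tfrac{\rho\alpha_A}{1-\rho}\tfrac{I_A}{N-D}.
\end{equation}
Maximal intervals with $u=1$ are called \emph{lockdowns}, and those with $u=0$ \emph{open phases}.

\subsection{Control objective}

Let $\vp$ be the capacity. A right-continuous binary input is \emph{admissible} if it has finitely many jumps, vanishes eventually, and gives $I_S(t)<\vp$ for all $t\ge0$. It need not come from a feedback law. We write $n$ for its number of lockdowns, $T$ for the end of the last one, and $L=\int_0^\infty u\dd t$. As in~\cite{Berg}, $T$ is the duration of the pandemic and $L$ is the input cost.

\subsection{System class}

We fix all rates and two numbers $s_0\in(0,1]$, $y_0<0$, start from
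\[
I_S(0)=\vp e^{y_0},\quad I_A(0)=\tfrac{1-p}{p}I_S(0),\quad R(0)=(1-s_0)N,\quad D(0)=0,\quad\psi(0)=1,
\]
and let $h:=a\vp/(pN)$ tend to zero. Unless stated otherwise, $h$ is small, and $O(\cdot)$, $o(\cdot)$ refer to $h\to0$ uniformly in time and in the input. For $x\in[0,s_0]$ put
\[
\beta:=p\beta_S+(1-p)\beta_A\frac{a}{\alpha_A},\quad b(x):=\beta\,\frac{s_0-x}{1-\rho px},\quad
r(x):=b(x)-a,\quad d(x):=a-\bar\psi b(x).
\]
Set $E:=r-d\ln(1+r/d)$ where $r>0$, and $E:=0$ elsewhere. The assumptions are:
\begin{enumerate}
\item[(H1)] $p\in(0,1]$, $\rho\in[0,1)$, $\bar\psi\in(0,1)$, $\beta_A,\beta_S\ge0$, $\gamma_0,\gamma_1>0$, $0<\alpha_A\le a$, $0\le\gamma_K\rho\alpha_A<1-\rho$;
\item[(H2)] $\bar\psi b(0)<a<b(0)$;
\item[(H3)] $y_0<-E(0)/\gamma_1$;
\item[(H4)] $\alpha_A=a$.
\end{enumerate}
Conditions (H1)--(H3) are in force throughout, and (H4) only where stated. Since $b$ is strictly decreasing, there is a unique \emph{herd immunity level} $x_H$ with $r(x_H)=0$. Condition (H3) ensures that an immediate lockdown keeps the first wave below capacity, see Lemma~A\,(ii) in the appendix.

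The first inequality in (H2) says that a lockdown suppresses the disease. Under (H4), the condition $M_1>0$ of~\cite{Berg} gives the reverse inequality. In that case no input respects the capacity for small $h$, by Lemma~A\,(i). We therefore do not use the feasibility theorem of~\cite{Berg}, and prove admissibility directly.

Introduce the variables
\[
i:=I_S/\vp,\quad y:=\ln i,\quad v:=\dot y,\qquad \dot x=hi,\quad \dot z=\alpha_A(i-z),\quad x(0)=z(0)=0 .
\]
Then \eqref{eq:model} gives $S/N=s_0-x-hi/a$, $D=\rho pNx$ and $I_A=\frac{1-p}{p}\vp\big(i+\frac{a-\alpha_A}{\alpha_A}z\big)$. Put $\chi:=(1-p)\beta_A(a-\alpha_A)/(\alpha_A\beta)\in[0,1)$, $\hat b:=\beta S/(N-D)$ and $C_1:=\beta/(a(1-\rho))$. We obtain
\begin{equation}\label{eq:i}
\tfrac{\mathrm{d}}{\mathrm{d}t}i=\psi\hat b\Lambda-ai,\qquad \Lambda:=(1-\chi)i+\chi z,\qquad b(x)-C_1hi\le\hat b\le b(x).
\end{equation}
Differentiate $v=\psi\hat b\Lambda/i-a$, using \eqref{eq:psi} and $\frac{\mathrm{d}}{\mathrm{d}t}(z/i)=\alpha_A(1-z/i)-vz/i$. As long as $i$, $z$ and $\chi z/i$ are bounded, this yields
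\begin{equation}\label{eq:v}
\dot v=f_u(v)+O\big(h+\chi|v|+\chi|z/i-1|\big),\qquad f_0(v):=\gamma_0(r-v),\quad f_1(v):=-\gamma_1(d+v),
\end{equation}
where $r=r(x)$ and $d=d(x)$. Under (H4) we have $\chi=0$ and the error is $O(h)$.

\section{Controller design}

For continuous thresholds $y^-(x)<y^+(x)$ we consider the control law
\begin{equation}\label{eq:relay}
u(t)=\begin{cases}1,& y(t)\ge y^+(x(t)),\\ 0,& y(t)\le y^-(x(t)),\\ u(t-),&\text{otherwise,}\end{cases}
\qquad u(0-)=0 .
\end{equation}
Constant thresholds give the controller of~\cite{Berg}. As $x$ is a multiple of $\int I_S\dd t$, the law still measures only $I_S$.

To choose the thresholds we study the \emph{frozen system} $\dot y=v$, $\dot v=f_u(v)$ with constant $r,d>0$. Let
\[
Y_0(v):=\int_0^v\frac{s\dd s}{\gamma_0(r-s)}\quad(v<r),\qquad
Y_1(v):=\int_0^v\frac{s\dd s}{\gamma_1(d+s)}\quad(v>-d).
\]
Then $y-Y_0(v)$ is constant in open phases, $y+Y_1(v)$ is constant in lockdowns, and $Y_1(r)=E/\gamma_1$. For $s>0$ the equation $Y_j(v)=s$ has one root of each sign. Let $\sigma_j^\pm(s)$ be the reciprocal modulus of the root with sign $\pm$. These functions are strictly decreasing and of order $s^{-1/2}$ near $0$.

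For $m>0$ let $V_+$ and $-V_-$ be the positive and the negative root of $Y_0+Y_1=m$. The \emph{cycle of depth $m$} starts at $(y,v)=(-m,0)$, locks down at $v=V_+$, peaks at $(0,0)$, and reopens at $v=-V_-$. It locks down at the level $-H$ and reopens at the level $-H-\Delta$, where
\[
H:=Y_1(V_+)<E/\gamma_1,\qquad \Delta:=Y_1(-V_-)-Y_1(V_+).
\]
Its period $P$ and its area $A=\int e^y\dd t$ are
\begin{equation}\label{eq:PA}
P(m)=\int_{-m}^0\sigma_m(y)\dd y,\quad A(m)=\int_{-m}^0e^y\sigma_m(y)\dd y,\quad
\sigma_m(y):=\sum_\pm\max\{\sigma_0^\pm(y+m),\sigma_1^\pm(-y)\}.
\end{equation}
We have $e^{-m}P<A<P$, and $P\to0$ as $m\to0$, $P\to\infty$ as $m\to\infty$. Bounding the maximum by the sum shows that $A_*:=\sup_mA(m)$ is finite. Finally, put
\begin{equation}\label{eq:Q}
g_0:=\gamma_0r,\qquad g_1:=\gamma_1d,\qquad Q:=\frac{g_0g_1(g_0+2g_1)}{24(g_0+g_1)^2}.
\end{equation}

\begin{lemma}\label{lem:cycle}
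The cycles have the following properties.
\begin{enumerate}
\item[(i)] If $0<\theta\le1$, $r'\in[\theta r,r]$ and $d'\in[\theta d,d]$, then the period and area for $(r',d')$ satisfy $P\le P'\le P/\theta$ and $A\le A'\le A/\theta$ for all $m$.
\item[(ii)] $P-A=(1+o(1))\,QP^3$ as $m\to0$, locally uniformly in $(r,d)$.
\item[(iii)] $\Delta>0$, and $\Delta$ takes every positive value as $m$ varies. Apply to the frozen system any constant thresholds with gap $\Delta$. Then the map that sends the squared speed at the start of one lockdown to that at the start of the next is a contraction of $[0,\infty)$, locally uniformly in $(r,d,m)$, with fixed point $V_+^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) $Y_0$ decreases with $r$, and $Y_0(\theta v;\theta r)=\theta Y_0(v;r)\le Y_0(v;r)$. The same holds for $Y_1$ and $d$. Hence each $\sigma_j^\pm$ grows by a factor between $1$ and $1/\theta$.

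(ii) As $m\to0$ the two accelerations tend to $g_0$ and $-g_1$. A cycle with exactly these accelerations and extreme speeds $\pm V$ consists of two parabolas. Its period is $P=2V(1/g_0+1/g_1)$, and the mean of $-y$ over it is
\begin{equation}\label{eq:parab}
\frac{g_0}{g_0+g_1}\cdot\frac{V^2}{6g_1}+\frac{g_1}{g_0+g_1}\Big(\frac{V^2}{2g_1}+\frac{V^2}{3g_0}\Big)=QP^2 .
\end{equation}
Since $1-e^y=-(1+o(1))y$, the claim follows.

(iii) The ratio of the integrands of $Y_1$ and $Y_0$ is strictly decreasing on $(-d,r)$. So $Y_1/Y_0$ is smaller at $V_+$ than at $-V_-$. As $Y_0+Y_1=m$ at both points, $\Delta>0$. Moreover $\Delta=m-Y_0(-V_-)-Y_1(V_+)$, where the last two terms are positive and bounded. Thus $\Delta$ runs from $0$ to $\infty$.

A lockdown that starts with speed $V\ge0$ ends with $v=-U$, and the next one starts with speed $\tilde V$, where $Y_1(-U)=Y_1(V)+\Delta$ and $Y_0(\tilde V)=Y_0(-U)+\Delta$. Differentiation gives
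\[
0<\frac{\mathrm{d}(\tilde V^2)}{\mathrm{d}(V^2)}=\frac{(d-U)(r-\tilde V)}{(d+V)(r+U)}\le1-\frac Ud ,
\]
and $U\ge1/\sigma_1^-(\Delta)>0$. The cycle provides the fixed point.
\end{proof}

We write $P(x,m)$, $A(x,m)$, $A_*(x)$, $Q(x)$ for these quantities at $(r(x),d(x))$, and set $\bar u:=r/(r+d)$. If $\gamma_0=\gamma_1$, then integrating $\dot v=\gamma_0(r-v-(r+d)u)$ over a cycle shows that its lockdown lasts $\bar uP$. A \emph{profile} is a continuous function $m:[0,x_H]\to(0,\infty)$. We associate with it
\[
\nu[m]:=\int_0^{x_H}\frac{\mathrm{d}x}{A(x,m(x))},\qquad \tau[m]:=\int_0^{x_H}\frac{P(x,m(x))}{A(x,m(x))}\dd x .
\]
Both integrands are bounded, by $P/A\le e^m$ and Lemma~\ref{lem:cycle}\,(i).

\begin{proposition}\label{prop:realize}
Assume (H4). For every profile $m$ and every $\eta>0$ there are thresholds $y^\pm$, independent of $h$, such that for small $h$ the law \eqref{eq:relay} generates an admissible input with $hn\le\nu[m]+\eta$ and $hT\le\tau[m]+\eta$. If $\gamma_0=\gamma_1$, it also satisfies $hL\le\int_0^{x_H}\bar uP/A\dd x+\eta$.
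\end{proposition}

\begin{proof}
\emph{Step 1}: We choose the thresholds. Fix $x_1<x_H$ close to $x_H$. Change $m$ on a short interval ending at $x_1$ so that $\Delta(x_1)=1$. On $[0,x_1]$ put $y^+:=-H-\delta$ and $y^-:=y^+-\Delta$. Here $\delta:[0,x_1]\to(0,|y_0|]$ is continuous and equals a small constant, except on two short end intervals where it rises so that $y^+(0)=y^+(x_1)=y_0$. This is possible because $H<E(0)/\gamma_1<|y_0|$. Keep $y^\pm$ constant for $x\ge x_1$.

\emph{Step 2}: We show that the solution follows the cycles. Let the $j$th lockdown start at $x=x^{(j)}<x_1$ with speed $V_j$; the first starts at $t=0$. Call the time until the next start the $j$th round. A frozen round with $x\in[0,x_1]$ and initial speed in $[0,b(0)]$ has bounded length, and both of its switches occur at transversal crossings. By \eqref{eq:v} and the continuity of $y^\pm$, the true round differs from it by $o(1)$. Lemma~\ref{lem:cycle}\,(iii) and the continuity of $V_+$ now give, for some $k<1$,
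\[
e_{j+1}\le k\,e_j+o(1),\qquad e_j:=|V_j^2-V_+(x^{(j)})^2| .
\]
Hence $e_j\le Ck^j+o(1)$. For $j\ge j_0$, with $j_0$ large and $h$ small, the $j$th round is therefore as close as we wish to the cycle of depth $m(x^{(j)})$, shifted down by $\delta(x^{(j)})$. In particular $y<0$ on it. In the earlier rounds $x=O(h)$, so $y\le y_0+E(0)/\gamma_1+o(1)<0$ by Lemma~A\,(ii).

\emph{Step 3}: We add up the rounds. Up to an arbitrarily small relative error, a round with $j\ge j_0$ lasts $P$ and advances $x$ by $he^{-\delta}A$. So the contributions of the rounds to $hn$ and $hT$ converge to $\int_0^{x_1}e^\delta/A\dd x$ and $\int_0^{x_1}e^\delta P/A\dd x$. If $\gamma_0=\gamma_1$, their contribution to $hL$ converges to $\int_0^{x_1}e^\delta\bar uP/A\dd x$. From the first lockdown that starts with $x\ge x_1$, Lemma~A\,(iii) applies with $y_*=y_0$. It gives admissibility and bounds the remaining contributions by $C(x_H-x_1)+o(1)$, with $C$ independent of $x_1$. Choose first $x_1$, then the change of $m$, and then $\delta$.
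\end{proof}

\section{Main results}

\subsection{Optimality of the control design}

For $\lambda>0$ and a weight function $w\ge0$ define
\[
c_w(x):=\inf_{m>0}\frac{w(x)P(x,m)+\lambda}{A(x,m)},\qquad
\Phi(\lambda,\kappa):=\int_0^{x_H}c_{1+\kappa\bar u}(x)\dd x,\qquad
\nu_*:=\int_0^{x_H}\frac{\mathrm{d}x}{A_*(x)} .
\]
We only use weights that are identically zero, or continuous and positive on $[0,x_H]$. Then $c_w$ is continuous and bounded on $[0,x_H)$ by Lemma~\ref{lem:cycle}\,(i). Let $T_h(\nu)$ be the infimum of $T$ over all admissible inputs with $n\le\nu/h$.

\begin{theorem}\label{Thm:opt}
Assume (H1)--(H4). As $h\to0$, with infima over all admissible inputs, the following hold.
\begin{enumerate}
\item[(i)] $h\inf n\to\nu_*$.
\item[(ii)] $hT_h(\nu)\to\tau(\nu):=\sup_{\lambda>0}\big(\Phi(\lambda,0)-\lambda\nu\big)$ for every $\nu>\nu_*$.
\item[(iii)] $h\inf(T+\kappa L+\lambda n)\to\Phi(\lambda,\kappa)$ for all $\lambda>0$ and $\kappa=0$. If $\gamma_0=\gamma_1$, this holds for all $\kappa\ge0$.
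\end{enumerate}
Each limit is approached arbitrarily closely by \eqref{eq:relay} with thresholds independent of $h$.
\end{theorem}

An arbitrary input may reopen while cases are still rising, lock down while they are falling, or descend in several stages. The next lemma shows that none of this helps.

\begin{lemma}\label{lem:valley}
Fix $r,d>0$. On a compact interval let $u$ have $n$ lockdowns. Let $y\le0$ be continuously differentiable, with $v=\dot y$ piecewise continuously differentiable and
\begin{equation}\label{eq:ineq}
\dot v\ge f_0(v)\ \text{ where }u=0,\qquad \dot v\le f_1(v)\ \text{ where }u=1 .
\end{equation}
Cut each lockdown at the point where $y$ is largest on its closure. This leaves at most $n+1$ intervals, called valleys. On each valley, for every $\mu\in[0,1)$,
\[
\int(e^y-\mu)_+\dd t\le G(\mu):=\sup\{A(m)-\mu P(m)\mid m>0,\ e^{-m}\ge\mu\}.
\]
\end{lemma}

\begin{proof}
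\emph{Step 1}: We determine the shape of a valley. By \eqref{eq:ineq}, $(d+v)e^{\gamma_1t}$ does not increase in a lockdown, and $(r-v)e^{\gamma_0t}$ does not increase in an open phase. So $v$ has at most one zero in each phase, and it can cross zero only downwards in a lockdown and only upwards in an open phase. In particular the cut points are unique. A valley consists of a falling piece of lockdown, an open phase, and a rising piece of lockdown, any of which may be missing. On it, $y$ falls strictly from a level $k_-\le0$ to its minimum $\ell$ and then rises strictly to a level $k_+\le0$.

\emph{Step 2}: We bound the speed from below. Put $Y_j=\infty$ outside its domain; by Step~1, $v$ cannot re-enter the domain of $Y_u$ during a phase. In an open phase
\[
\tfrac{\mathrm{d}}{\mathrm{d}t}\big(Y_0(v)-y\big)=v\,\big(\dot v/f_0(v)-1\big)
\]
is a non-negative multiple of $v$. Thus $Y_0(v)-y$ is smallest where $y=\ell$, and $Y_0(v)\ge y-\ell$. In a lockdown
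\[
\tfrac{\mathrm{d}}{\mathrm{d}t}\big(Y_1(v)+y\big)=v\,\big(1-\dot v/f_1(v)\big)
\]
is a non-positive multiple of $v$. Thus $Y_1(v)\ge k_--y$ on the falling piece and $Y_1(v)\ge k_+-y$ on the rising piece. Substituting $\mathrm{d}t=\mathrm{d}y/|v|$, we see that the integral over the valley is at most $\mathcal I^-(\ell,k_-)+\mathcal I^+(\ell,k_+)$, where
\[
\mathcal I^\pm(\ell,k):=\int_\ell^k(e^y-\mu)_+\max\{\sigma_0^\pm(y-\ell),\sigma_1^\pm(k-y)\}\dd y .
\]

\emph{Step 3}: We raise both ends to the capacity. If $\ell<k\le0$, there is $s\in(\ell,k)$ such that the maximum is given by its first entry below $s$ and by its second entry above $s$. Shift the upper part by $-k\ge0$. Since $(e^y-\mu)_+$ is non-decreasing,
\[
\mathcal I^\pm(\ell,k)\le\int_\ell^s(e^y-\mu)_+\sigma_0^\pm(y-\ell)\dd y+\int_{s-k}^0(e^y-\mu)_+\sigma_1^\pm(-y)\dd y\le\mathcal I^\pm(\ell,0).
\]

\emph{Step 4}: We raise the bottom. If $e^\ell<\mu$, then $\mathcal I^\pm(\ell,0)\le\mathcal I^\pm(\ln\mu,0)$, because the integrand vanishes below $\ln\mu$ and $\sigma_0^\pm$ is decreasing. So we may assume $e^\ell\ge\mu$. Then \eqref{eq:PA} gives $\mathcal I^-(\ell,0)+\mathcal I^+(\ell,0)=A(-\ell)-\mu P(-\ell)\le G(\mu)$.
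\end{proof}

We transfer this to the full model. The function $q$ below will be needed for constant thresholds.

\begin{lemma}\label{lem:lower}
Assume (H4). Let $x_1<x_H$ and let $q$ be continuous on $[0,x_H]$. Consider admissible inputs, along a sequence $h\to0$, with $y\le-q(x)+o(1)$ while $x\le x_1$. Then $x$ reaches $x_1$ at a time $t_1\le T$, and
\[
\liminf_{h\to0}\,h\Big(\int_0^{t_1}w(x(t))\dd t+\lambda n\Big)\ge\int_0^{x_1}e^{q(x)}c_w(x)\dd x .
\]
\end{lemma}

\begin{proof}
The first claim is Lemma~A\,(i). By \eqref{eq:v}, condition \eqref{eq:ineq} holds on $[0,t_1]$ with the parameters $(r(x_1)/2,d(0)/2)$. Lemma~\ref{lem:valley} with $\mu=0$ shows that $x$ advances by $O(h)$ over each valley, however long the valley lasts.

Fix $\theta\in(0,1)$. Consider a valley of length $t'$ on which $x$ runs from $\xi$ to $\xi'$. For small $h$, the function $\tilde y:=y+q(\xi)+\ln\theta$ is non-positive on it and satisfies \eqref{eq:ineq} with $(\theta r(\xi),\theta d(\xi))$. Let $c'$ be the infimum defining $c_w(\xi)$, taken for these parameters. Then $c'\ge\theta c_w(\xi)$ by Lemma~\ref{lem:cycle}\,(i). Moreover $\mu:=w(\xi)/c'<1$, since for $w(\xi)>0$ the infimum is attained and $P>A$. By the definition of $c'$ we have $c'G(\mu)\le\lambda$. Lemma~\ref{lem:valley} does not cut the valley further, and gives $c'\int e^{\tilde y}\dd t\le w(\xi)t'+\lambda$. Therefore
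\[
\theta^2e^{q(\xi)}c_w(\xi)\,(\xi'-\xi)\le h\big(w(\xi)t'+\lambda\big).
\]
Sum over the at most $n+1$ valleys. The left side is a Riemann sum of mesh $O(h)$. On the right, $w(\xi)\le(1+o(1))w(x(t))$ throughout each valley. Let $h\to0$ and then $\theta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:opt}]
\emph{Step 1}: We prove the lower bounds. Apply Lemma~\ref{lem:lower} with $q=0$ and let $x_1\to x_H$. The choice $w=0$ gives the lower bound in (i). The choice $w=1$ gives it in (iii) for $\kappa=0$, and hence in (ii). If $\gamma_0=\gamma_1$, then \eqref{eq:v} can be written as
\[
u=\bar u(x)-\tfrac{1}{r+d}\,\tfrac{\mathrm{d}}{\mathrm{d}t}\big(y+v/\gamma_0\big)+O(h),
\]
a version with lag of the neutrality identity in~\cite{GG}. Integrate by parts. Since $\dot x=he^y$, $y\le0$, and $v$ and $ye^y$ are bounded, we get $L\ge\int_0^{t_1}\bar u\dd t-O(1+ht_1)$. Now take $w=1+\kappa\bar u$.

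\emph{Step 2}: We prove the upper bounds in (i) and (iii). By Lemma~\ref{lem:cycle}\,(i), a depth that is nearly optimal in $c_w(x)$ remains so near $x$. Use a step function of such depths on $[0,x_1]$, and $m=1$ on $(x_1,x_H]$. Then $\int_0^{x_H}(wP+\lambda)/A\dd x$ is as close to $\int_0^{x_H}c_w\dd x$ as we wish. By dominated convergence, step functions can be replaced by profiles. Proposition~\ref{prop:realize} gives the bounds.

\emph{Step 3}: We prove the upper bound in (ii). Let $\mathcal K$ be the closure of the set of pairs $(\nu,\tau)$ with $\nu\ge\nu[m]$ and $\tau\ge\tau[m]$ for some profile $m$. Alternating between two profiles in a fixed proportion on a fine partition, and smoothing, approximates the corresponding convex combination. So $\mathcal K$ is convex. Its lower boundary $\tilde\tau(\nu)$ is convex and non-increasing. By Step~2 it is finite, hence continuous, on $(\nu_*,\infty)$, and $\inf_\nu(\tilde\tau(\nu)+\lambda\nu)=\Phi(\lambda,0)$ for $\lambda>0$. Convex duality gives $\tilde\tau=\tau$ on $(\nu_*,\infty)$. By continuity there are profiles with $\nu[m]<\nu$ and $\tau[m]<\tau(\nu)+\eta$, for any $\eta>0$. Apply Proposition~\ref{prop:realize} to them.
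\end{proof}

\subsection{The price of constant thresholds}

Let $J_h(\lambda)$ be the infimum of $T+\lambda n$ over the admissible inputs generated by \eqref{eq:relay} with constant thresholds. These may be tuned to $h$ and to all parameters.

\begin{theorem}\label{Thm:const}
Assume (H1)--(H4) and let $\lambda>0$.
\begin{enumerate}
\item[(i)] With $q(x):=(E(0)-E(x))/\gamma_1$ and a constant $C$ independent of $\gamma_1$ and $y_0$,
\[
\Phi(\lambda,0)<\int_0^{x_H}e^{q(x)}c_1(x)\dd x\le\liminf_{h\to0}hJ_h(\lambda)\le\limsup_{h\to0}hJ_h(\lambda)\le Ce^{E(0)/\gamma_1}.
\]
\item[(ii)] $\Phi(\lambda,0)$ is strictly increasing in $\gamma_0$ and in $\gamma_1$, and tends to $x_H$ as $\gamma_1\to0$.
\end{enumerate}
In particular, if first $h\to0$ and then $\gamma_1\to0$, with $y_0$ subject to (H3), the best constant thresholds cost $\exp\big((E(0)+o(1))/\gamma_1\big)$ times the optimum.
\end{theorem}

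\begin{proof}
(i) The first lockdown starts at the level $y_1:=\max\{y_0,y^+\}<0$, after a bounded time, with $\psi=1$ and $x=O(h)$. It lasts until $y$ has peaked. By \eqref{eq:v} the peak is $y_1+E(0)/\gamma_1+o(1)$, so admissibility forces $y_1\le-E(0)/\gamma_1+o(1)$. In open phases $y\le y_1$. By Lemma~A\,(ii), a lockdown that starts at $x=\xi$ satisfies $y\le y_1+E(\xi)/\gamma_1$ and advances $x$ by $O(h)$. Hence
\begin{equation}\label{eq:ceiling}
y\le-q(x)+o(1).
\end{equation}
Lemma~\ref{lem:lower} gives the second inequality, and the first holds because $q>0$ on $(0,x_H]$. For the last one take $y^+=y_*\in[y_0,-E(0)/\gamma_1)$ and $y^-=y_*-1$. Apply Lemma~A\,(ii) and (iii) from the start of the first lockdown, and let $y_*\to-E(0)/\gamma_1$.

(ii) Fix $x<x_H$ and let $\mu:=1/c_1(x)$. A minimizing cycle has $A-\mu P=\mu\lambda$. From peak to peak it is a valley, so $G(\mu)\ge\mu\lambda$ by Lemma~\ref{lem:valley}. Thus there is $m\in(0,-\ln\mu]$ with
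\[
\int_{-m}^0(e^y-\mu)\sigma_m(y)\dd y\ge\mu\lambda ,
\]
and this integrand is positive. Lowering $\gamma_j$ strictly increases $\sigma_j^\pm$. So it increases $\sigma_m$, strictly near one endpoint. For the lower rate we get $A-\mu P>\mu\lambda$, that is, $(P+\lambda)/A<c_1(x)$. This proves strict monotonicity. As $\gamma_1\to0$ we have $P\to\infty$ for every $m$, and $1<c_1\le e^m(1+\lambda/P)$. So $c_1$ decreases to $1$, and $\Phi(\lambda,0)\to x_H$.

The last assertion follows from (i), (ii), $c_1>1$ and the continuity of $E$ at $x_H$, where $E(x_H)=0$.
\end{proof}

\subsection{Many lockdowns and unequal removal rates}

We now drop (H4). The frozen dynamics then contain the additional state $z$, but it does not affect the leading term for frequent switching. Let $\Theta:=\int_0^{x_H}Q(x)^{1/3}\dd x$, with $Q$ from \eqref{eq:Q}.

\begin{theorem}\label{Thm:many}
Assume (H1)--(H3). Then both $\liminf_{h\to0}hT_h(\nu)$ and $\limsup_{h\to0}hT_h(\nu)$ are of the form
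\[
x_H+\frac{\Theta^3}{\nu^2}+o(\nu^{-2})\qquad\text{as }\nu\to\infty .
\]
\end{theorem}

\begin{proof}
\emph{Step 1}: We prove the lower bound. Take an admissible input with $hn\le\nu$ and put $\mathcal D:=h\int_0^T(1-i)\dd t$. Then $hT=x(T)+\mathcal D\ge x_H+\mathcal D-o(1)$ by Lemma~A\,(i). We may assume $\mathcal D\le\Theta^3/\nu^2$, so that $hT\le2$ for large $\nu$.

Fix $x_1<x_H$ and $\theta\in(0,1)$. Split the time until $x=x_1$ into unit intervals, discarding the remainder. Call an interval \emph{good} if $i,z\ge1-\eta$ on it. The functions $i,z\le1$ are uniformly Lipschitz, and $\int_0^T(1-z)\dd t\le\mathcal D/h+1/\alpha_A$. So at most $C_\eta(\mathcal D/h+1)$ intervals are not good. On a good interval $|y|\le2\eta$ and $\dot v$ is bounded, whence $|v|\le C\sqrt\eta$. Fix $\eta$ so small that \eqref{eq:v} implies \eqref{eq:ineq} there with $(\theta r(\xi),\theta d(\xi))$, where $\xi$ is the initial value of $x$ on the interval. These parameters replace $Q$ by $\theta Q$.

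Let $\eps>0$ be small and $s:=3Q(\xi)^{1/3}\eps^2$. By Lemma~\ref{lem:cycle}\,(ii), $G(1-s)$ is at most $\max_{P\ge0}(sP-\theta^2Q(\xi)P^3)=2\eps^3/\theta$. If a good interval meets $k$ lockdowns, Lemma~\ref{lem:valley} therefore gives
\[
\int(1-i)\dd t\ge3Q(\xi)^{1/3}\eps^2-(k+1)\,2\eps^3/\theta
\]
on it. The numbers $k+1$ sum to at most $n+2T$, and $x$ advances by at most $h$ per interval. With $\Theta_1:=\int_0^{x_1}Q^{1/3}\dd x$ and a new constant $C_\eta$ we obtain
\[
\mathcal D\ge3\eps^2\big(\Theta_1-C_\eta\nu^{-2}\big)-2\eps^3(\nu+4)/\theta-o(1).
\]
Take $\eps=\Theta_1/\nu$. After multiplication by $\nu^2$, the right side tends to $(3-2/\theta)\Theta_1^3$ as $h\to0$ and then $\nu\to\infty$. Finally let $\theta\to1$ and $x_1\to x_H$.

\emph{Step 2}: We construct the main part of a matching input. Fix a positive $\Pi_0\in C^1([0,x_H])$ and a small $\eps>0$. Put $x_1:=x_H-\eps^3$ and
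\[
\Pi:=\eps\Pi_0,\qquad V:=\frac{\Pi g_0g_1}{2(g_0+g_1)},\qquad m:=\frac{V^2}{2g_0}+\frac{V^2}{2g_1}=\frac{V\Pi}{4},\qquad\delta:=\sqrt\eps\,V^2 .
\]
In this step the $O$-terms refer to $\eps\to0$, uniformly in $x$, and $h$ is small depending on $\eps$. The drift of these functions during a round is of order $h$ and can be absorbed. Use the rule: lock down when $v\ge0$ and $y+v^2/(2g_1)\ge-\delta$, and reopen when $v=-V$. In the region
\begin{equation}\label{eq:region}
|v|\le2V,\qquad-\sqrt\eps\,V\le y\le0,\qquad0\le1-z\le2\sqrt\eps\,V,
\end{equation}
equation \eqref{eq:v} gives $\dot v=g_0+O(V)$ for $u=0$ and $\dot v=-g_1+O(V)$ for $u=1$. Since $V\le\Pi\min\{g_0,g_1\}$, both relative errors are $O(\eps)$, even where $g_0$ is small.

Suppose an open phase has its minimum at $-\delta-m(1+O(\eps))$. Then the next lockdown starts with speed $V(1+O(\eps))$. As $g_1\ge\gamma_1d(0)$, its peak is $-\delta+O(\eps V^2)<0$. It ends at the level $-\delta-V^2/(2g_1)+O(\eps V^2)$, so the next minimum is again $-\delta-m(1+O(\eps))$. The last three estimates only use that the starting speed is at most $2V$, so errors do not accumulate. The solution stays in \eqref{eq:region}, because $\delta+m=O(\eps V)$, and because $\dot z\ge\alpha_A\sqrt\eps\,V$ whenever $1-z=2\sqrt\eps\,V$.

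Each round thus lasts $\Pi(1+O(\eps))$, and by \eqref{eq:parab} the mean of $1-i$ over it is $Q\Pi^2+O(\eps^{5/2})$. Up to $x=x_1$, the contributions to $hn$ and $hT$ are at most
\begin{equation}\label{eq:count}
\frac{1+O(\eps)}{\eps}\int_0^{x_H}\frac{\mathrm{d}x}{\Pi_0}\qquad\text{and}\qquad x_H+\eps^2\int_0^{x_H}Q\Pi_0^2\dd x+O(\eps^{5/2}).
\end{equation}

\emph{Step 3}: We enter this regime. Let $\bar y:=-\delta(0)-m(0)$. It suffices to come arbitrarily close to the state $i=z=e^{\bar y}$, $\psi=a/b(0)$, keeping $i<1$, with an input on a finite interval that is independent of $h$. The dynamics are affine in $u$, so fast binary switching approximates any input with values in $[0,1]$. By continuity in $h$, we may therefore take $h=0$ and allow such inputs.

Use $W=i+\zeta z$ from the appendix. Lock down until $\omega:=\psi b(0)-a$ vanishes. Then $W<e^{\bar y}$ for small $\eps$, by Lemma~A\,(ii) and (H3). Since $\bar\psi<a/b(0)<1$, we can afterwards prescribe any $C^1$-small function $\omega\ge0$ that starts from zero. By \eqref{eq:i} and \eqref{eq:W},
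\[
\dot W=\omega\Lambda,\qquad\tfrac{\mathrm{d}}{\mathrm{d}t}(i-z)=\omega\Lambda-(a\chi+\alpha_A)(i-z).
\]
Hold $\omega=0$ until $|i-z|$ is small. Raise $W$ to $(1+\zeta)e^{\bar y}$ with a small $\omega$ of compact support; meanwhile $i\le e^{\bar y}+|i-z|<1$. Then hold $\omega=0$ again. The state converges to the target.

\emph{Step 4}: We leave the regime. Do not end the first lockdown that starts with $x\ge x_1$ when it reaches $v=-V$. At that moment $\psi\hat b\Lambda/i=a-V$ and $\hat b\Lambda/i\ge(1-3\sqrt\eps\,V)b(x)$. So $\psi b(x)<a$ for small $\eps$, and this persists during the lockdown. By \eqref{eq:i}, $\max\{i,z\}$ then does not increase and stays below~$1$. Continue as in Lemma~A\,(iii) with $y_*=y_0$. The resulting input is admissible. Steps~3 and~4 add at most $C\eps^3+o(1)$ to the bounds \eqref{eq:count} as $h\to0$.

Given $\eta>0$, choose $\Pi_0=(Q+\eta)^{-1/3}$ and $\eps=(1+\eta)\nu^{-1}\int_0^{x_H}\Pi_0^{-1}\dd x$. For large $\nu$ and small $h$ we have $hn\le\nu$, and so
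\[
\limsup_{\nu\to\infty}\nu^2\Big(\limsup_{h\to0}hT_h(\nu)-x_H\Big)\le(1+\eta)^2\Big(\int_0^{x_H}(Q+\eta)^{1/3}\dd x\Big)^3 .
\]
Let $\eta\to0$.
\end{proof}

For an instantaneous response, the cycle formulas of~\cite{GG} give an unused capacity proportional to the period of a short cycle. With a lag it is proportional to the square of the period, which is the source of the exponent $2$.

\section{Example}

We take the disease parameters of the simulation in~\cite{Berg}: $\beta_A=0.37$, $\beta_S=0.43$, $\alpha_A=0.1$, $\alpha_S=0.085$, $p=0.02$, $\rho=0.15$, $s_0=0.9$ and $e^{y_0}=1/44$. Then (H4) holds and $b(0)=0.33408$. Condition (H2) requires $\bar\psi<0.2993\ldots$, so we replace the value $0.31$ used there by $\bar\psi=0.25$. This gives $E(0)=0.1892\ldots$

By \eqref{eq:E}, $E$ is a convex function of $b$ that vanishes at $b=a$. Hence $E(x)\le E(0)r(x)/r(0)$. Also $\min|b'|\ge(1-\rho p)^2\max|b'|$. With $\Gamma:=e^{E(0)/\gamma_1}$, the bound \eqref{eq:ceiling} and $\dot x=he^y$ show that all admissible constant thresholds satisfy
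\[
\liminf_{h\to0}hT\ge\int_0^{x_H}e^{q(x)}\dd x\ge(1-\rho p)^2\,\frac{\Gamma-1}{\ln\Gamma}\,x_H ,
\]
however often they switch. For a compliance time $1/\gamma_1$ of one day the right side exceeds $1.09\,x_H$. For two weeks, where (H3) still holds, it exceeds $4.9\,x_H$. Moving thresholds come arbitrarily close to $x_H$ in both cases.

\section{Conclusion}

Under (H1)--(H4) and for a large population, no binary input achieves a better compromise between the number of lockdowns and the duration than a two-threshold law that measures only symptomatic cases. The thresholds must, however, move. A constant upper threshold has to allow for the overshoot of the first wave, and then leaves capacity unused for the rest of the pandemic. The improvement has a price, since our thresholds are computed from the model parameters.

Two questions remain open. For unequal removal rates we have determined the trade-off only in the limit of many lockdowns. The input cost $L$ is included only for $\gamma_0=\gamma_1$.

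\appendix
\section{Properties of solutions}

Put $\zeta:=a\chi/\alpha_A$, $W:=i+\zeta z$ and $k_0:=\min\{1-\chi,\alpha_A/a\}>0$. Under (H4), $W=i$. From \eqref{eq:i},
\begin{equation}\label{eq:W}
\dot W=(\psi\hat b-a)\Lambda,\qquad k_0W\le\Lambda\le W,\qquad i\le W .
\end{equation}
Direct integration gives
\begin{equation}\label{eq:E}
\frac{E(x)}{\gamma_1}=\int_0^\infty\Big(b(x)\big(\bar\psi+(1-\bar\psi)e^{-\gamma_1s}\big)-a\Big)_+\dd s ,
\end{equation}
so $E$ is continuous, and strictly decreasing on $[0,x_H]$.

\begin{lemmaA}
For small $h$, the solutions have the following properties.
\begin{enumerate}
\item[(i)] Every admissible input satisfies $x(T)\ge x_H-o(1)$. If $\bar\psi b(0)>a$ holds in place of (H2) and (H3), no input keeps $i<1$ for all time.
\item[(ii)] In a lockdown that starts at $t_0$ we have $\ln W(t)\le\ln W(t_0)+E(x(t_0))/\gamma_1$. After a bounded time, $\ln W$ decreases at a rate of at least $k_0d(0)/2$.
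\item[(iii)] Let $y_*<-E(0)/\gamma_1$. Suppose that $u$ has finitely many jumps and $i<1$ up to a time $t_1$, that $u(t_1)=1$ and $\ln W(t_1)\ge y_*-1$, and that continuing this lockdown keeps $i<1$. From $t_1$ on, reopen when $\ln W\le y_*-1$ and lock down when $\ln W\ge y_*$. Then the input is admissible. Both $T-t_1$ and the number of further lockdowns are at most $Ce^{-y_*}(x_H-x(t_1))_+/h+O(1)$, where $C$ does not depend on $\gamma_1$, $y_0$, $y_*$ or $t_1$.
\end{enumerate}
\end{lemmaA}

\begin{proof}
(i) Suppose $x(T)\le x_H-2\eta$ for a fixed $\eta>0$. From a bounded time after $T$ on, $\psi\hat b-a$ exceeds a positive constant as long as $x\le x_H-\eta$. By \eqref{eq:W}, $W$ grows exponentially during this period. As $W\le1+\zeta$, the integral of $i$ over the period is bounded, so $x$ advances only by $O(h)$. Hence the period never ends and $W$ is unbounded, a contradiction. If $\bar\psi b(0)>a$ and $i<1$, then $\psi\ge\bar\psi-O(h)$, and the same argument applies from $t=0$ to any input.

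(ii) Use $\hat b\le b(x(t_0))$ and $\psi(t)\le\bar\psi+(1-\bar\psi)e^{-\gamma_1(t-t_0)}$ in \eqref{eq:W}, together with \eqref{eq:E}.

(iii) By (ii), $W<1$ once the first lockdown has ended, so $i<1$ throughout. In an open phase with $x\le x_H$, \eqref{eq:i} and \eqref{eq:W} give
\[
\tfrac{\mathrm{d}}{\mathrm{d}t}\ln W\ge-a(1-\psi)-C_1hi=-\tfrac{a}{\gamma_0}\dot\psi-C_1\dot x .
\]
Thus $\ln W\ge y_*-1-a/\gamma_0-C_1$ for $t\ge t_1$, as long as $x\le x_H$. Furthermore
\[
\int_{t_1}^tW\dd s\le(1+\zeta)\frac{x(t)-x(t_1)}{h}+\frac{\zeta}{\alpha_A}.
\]
So $x$ reaches $x_H$ within the stated time. Afterwards $W$ does not increase, no new lockdown starts, and a running one ends in bounded time by (ii). Finally $\frac{\mathrm{d}}{\mathrm{d}t}\ln W\ge-a$, so every further lockdown lasts at least $1/a$; this is the dwell time argument of~\cite[Prop.~3.2]{Berg}. The bound on their number follows.
\end{proof}

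\end{document}
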